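\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mdframed,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\re}{Re}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\ma}{\mathcal A}
\newcommand{\me}{\mathcal E}
\newcommand{\ee}{\bm e}
\newcommand{\bb}{\bm b}
\newcommand{\va}{\bm a}
\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vh}{\bm h}
\newcommand{\vf}{\bm f}
\newcommand{\vg}{\bm g}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\rr}{\bm\rho}
\newcommand{\xxi}{\bm\xi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Certified Thresholding Pursuit and the Sharp Noise Level for Incoherent Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

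\begin{document}
\maketitle

\begin{abstract}
We determine how much rotationally invariant noise is compatible with exact support recovery of an $M$-sparse signal from a matrix with $K$ columns and mutual coherence $\mu$. If $\mu\log K$ is small and $M\mu$ stays below any constant less than $1/2$, the critical ratio of the smallest nonzero entry to the noise level is $\sqrt{2\log K}+\sqrt{2\log M}$ for every matrix, as it is for orthogonal ones. Earlier guarantees in this range lose the factor $1/(1-(2M-1)\mu)$. A quasi-polynomial algorithm attains the critical ratio throughout the range. A greedy algorithm with the cost of Orthogonal Matching Pursuit attains it in an explicit subrange. Neither is given the sparsity or the noise level, and with high probability neither makes a false discovery, however strong the noise.
\end{abstract}
\tableofcontents

\section{Introduction}\label{section1}

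This section describes the problem, the two algorithms and their guarantees, and then places them among earlier results.

\subsection{Support Recovery at an Unknown Noise Level}

Let $\FF$ be $\mathbb R$ or $\mathbb C$. A \textit{signal} $\vx\in\FF^K$ with $M$ nonzero entries is observed through
\begin{equation}\label{eq:model}
\bb=\ma\vx+\ee ,
\end{equation}
where the \textit{measurement matrix} $\ma\in\FF^{N\times K}$ has unit columns and the direction of the noise $\ee$ is uniformly distributed. The task is to find $\supp(\vx)$ when both $M$ and $\|\ee\|_2$ are unknown. Two properties are desirable. The output should contain \textit{no false discoveries} at any noise level, and it should be the \textit{exact support} when the noise is not too strong compared with $x_{\min}$, the smallest modulus of a nonzero entry.

Le and Novikov \cite{LN21} introduced Thresholding Greedy Pursuit (TGP) for this purpose. Their main theorem gives exact recovery with probability $1-2N^{-\kappa}$ when $K=N^\gamma$ and
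\begin{equation}\label{eq:LN}
M\le\min\Big\{\frac1{4\mu},\frac{\sqrt N}{4\sqrt{2(\gamma+\kappa)\log N}}\Big\},
\qquad \|\ee\|_2\le0.03\sqrt M\,x_{\min},
\end{equation}
where $\mu$ is the mutual coherence. The noise allowed here is less than $N^{1/4}x_{\min}$, while their experiments point to the order $\sqrt{N/\log N}\,x_{\min}$.

Our aim is to replace both conditions in \eqref{eq:LN} by optimal ones. For real matrices with $\mu\log N$ small, the answer is, to first order,
\[
M<\frac1{2\mu},\qquad \|\ee\|_2<\frac{\sqrt N}{\sqrt{2\log K}+\sqrt{2\log M}}\;x_{\min}.
\]
In particular, the tolerable noise is the same when $M\mu=0.49$ as when the columns are orthogonal.

The rest of Section~\ref{section1} states the results. Section~\ref{section2} explains the ideas and compares the bounds with known ones. Section~\ref{section3} contains the proofs and some open questions.

\subsection{Notations}

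We fix $\gamma\ge1$ and assume $N\le K\le N^\gamma$. Let $D$ be the real dimension of $\FF^N$, so $D=N$ or $2N$. The noise is uniform on the sphere of radius $\sigma\sqrt D$ in $\FF^N$, where $\sigma>0$ is unknown. Conditioning on $\|\ee\|_2$ reduces any rotationally invariant noise, such as Gaussian noise, to this case.

The columns of $\ma$ are $\va_j$, and $\la\bm u,\vv\ra=\bm u^*\vv$. The submatrix with columns in $\Omega$ is $\ma_\Omega$, its pseudoinverse is $\ma_\Omega^\dag$, and $P_\Omega=\ma_\Omega\ma_\Omega^\dag$. We put $S=\supp(\vx)$ and
\[
\mu=\max\Big\{\max_{i\ne j}|\la\va_i,\va_j\ra|,\ (2N)^{-1/2}\Big\},\qquad n=1+\frac1\mu .
\]
By the Welch bound, $\mu$ is the usual mutual coherence whenever $K\ge2N$. A set $\Omega$ is \textit{admissible} if $2|\Omega|<n$, that is, if $(2|\Omega|-1)\mu<1$. For $\vy\in\FF^K$, the residual correlations and the residual level are
\[
\rr(\vy)=\frac{\ma^*(\bb-\ma\vy)}{1+\mu},\qquad s(\vy)=\frac{\|\bb-\ma\vy\|_2}{\sqrt D}.
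\]
For admissible $\Omega$, let $\vy^\Omega$ be $\ma_\Omega^\dag\bb$ extended by zeros, and write $\rr^\Omega=\rr(\vy^\Omega)$, $s^\Omega=s(\vy^\Omega)$. Note that $\rr^\Omega$ vanishes on $\Omega$. We denote by $\tp_d(\vv)$ the average of the $d$ largest $|v_j|$, and by $\low_d(\vy^\Omega)$ the average of the $d$ smallest $|y_j^\Omega|$ with $j\in\Omega$. Finally, for a confidence parameter $\kappa>0$,
\[
t=c_1\sqrt{\kappa\log N},\qquad \ell_d=\frac{\sqrt{2\log(K/d)}}{1+\mu},\qquad L=\ell_1+12t,
\]
where $c_1$ is a sufficiently large absolute constant.

\subsection{Certified Thresholding Pursuit Algorithm}

A nonempty admissible set $\Omega$ of size $k$ \textit{satisfies} $\mathsf T(p,q)$ if
\begin{align}
\tp_d(\rr^\Omega)&\le s^\Omega(\ell_d+pt)&&\text{for }1\le d<n/2,\label{eq:T1}\\
\frac{n-k-d}{n-k+d}\,\low_d(\vy^\Omega)&>s^\Omega(\ell_d+qt)&&\text{for }1\le d\le k.\label{eq:T2}
\end{align}
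It is \textit{certified} if it satisfies $\mathsf T(2,5)$.

\begin{mdframed}
\textsf{Certified Thresholding Pursuit (CTP)}

\textbf{INPUT:} $\ma$, $\bb$, $\kappa$. \qquad\textbf{OUTPUT:} a set of indices.
\smallskip

\quad$\Gamma^0\leftarrow\emptyset$\hfill\textbf{(Initialization)}

\textbf{for} $k=1,2,\dots$ with $2k<n$

\quad$\Gamma^k\leftarrow\Gamma^{k-1}\cup\{j\}$, where $j\notin\Gamma^{k-1}$ maximizes $|\rho_j^{\Gamma^{k-1}}|$\hfill\textbf{(Greedy Step)}

\quad$\vv^k\leftarrow\vy^{\Gamma^k}+\rr^{\Gamma^k}$\hfill\textbf{(Proxy Signal)}

\quad$\Omega^k\leftarrow$ indices of the $k$ largest $|v^k_j|$\hfill\textbf{(Thresholding)}

\quad if $\Omega^k$ is certified, \textbf{return} $\Omega^k$\hfill\textbf{(Certification)}

\textbf{return} $\emptyset$
\end{mdframed}

\begin{itemize}
\item \textbf{Greedy Step}: this is Orthogonal Matching Pursuit (OMP). The sets $\Gamma^k$ are only working sets, and they may contain false indices.
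\item \textbf{Proxy Signal and Thresholding}: fitted coefficients compete with residual correlations, which repairs the mistakes of the greedy step.
\item \textbf{Certification}: a set is reported only if its coefficients are well separated from the residual correlations.
\end{itemize}
Since $k^2=O(N)$, an iteration costs $O(NK)$ operations, including exact least squares.

The second algorithm has a further parameter $\varepsilon\in(0,1)$. Let $\me=\ma^*\ma/(1+\mu)-I$, with columns $\me_j$, and let $\mathbb U=\{\pm1,\pm\mathrm i\}\cap\FF$. With $r=\lceil(16L/(\varepsilon t))^2\log(8K)\rceil$, define
\[
\mathcal F=\Big\{\frac{8Ln}{\varepsilon r}\sum_{i=1}^r\omega_i\me_{j_i}:\ \omega_i\in\mathbb U\cup\{0\},\ 1\le j_i\le K\Big\}.
\]
Consider a nonempty set $\Omega$ with $2|\Omega|\mu\le1-\varepsilon$, drop the superscript $\Omega$, and put $Z_p(\vf)=\{j:|\rho_j-sf_j|>s(\ell_1+pt)\}$. We call $\Omega$ \textit{validated} if
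\begin{gather}
\|\rr\|_\infty\le s(\ell_1+2t),\qquad \min_{j\in\Omega}|y_j|>s(\ell_1+11t),\label{eq:V1}\\
\|\rr_{Z_8(\vf)}\|_1\le\varepsilon stn/8\quad\text{for every $\vf\in\mathcal F$ with }|Z_5(\vf)|\le n.\label{eq:V2}
\end{gather}

\begin{mdframed}
\textsf{Enumerative Thresholding Pursuit (ETP)}

\textbf{INPUT:} $\ma$, $\bb$, $\kappa$, $\varepsilon$. \qquad\textbf{OUTPUT:} a set of indices.
\smallskip

\quad compute $\Gamma^k$ and $\vv^k$ as in CTP for all $0\le k<n/2$

\textbf{for} each such $k$ and each $\vf\in\mathcal F$, with $s=s^{\Gamma^k}$

\quad$\Omega\leftarrow\{j:|v^k_j-sf_j|>s(\ell_1+5t)\}$\hfill\textbf{(Thresholding)}

\quad if $\Omega$ is validated, \textbf{return} $\Omega$\hfill\textbf{(Validation)}

\textbf{return} $\emptyset$
\end{mdframed}
For fixed $\gamma,\kappa,\varepsilon$ we have $r=O(\log N)$ and $|\mathcal F|\le(4K+1)^r$. Hence ETP takes $N^{O(\log N)}$ operations.

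\subsection{Main Theorems}\label{sec:main}

In the first three theorems $N$ is larger than a number depending only on $\gamma$, $\kappa$ and, where it appears, $\varepsilon$. The matrix and the signal are arbitrary and fixed. For $M\ge1$ we write
\[
\Lambda=\sqrt{2\log K}+\sqrt{2\log M},\qquad \Delta=1-(2M-1)\mu .
\]

\begin{theorem}\label{thm:false}(\textbf{No False Discoveries})
Suppose $(2M-1)\mu<1$. For every $\sigma$, with probability at least $1-N^{-\kappa}$, all certified sets are contained in $\supp(\vx)$. In particular so is the output of CTP, and the output is empty if $\vx=0$.
\end{theorem}

The next theorem says when the output of CTP is the whole support.

\begin{theorem}\label{thm:fast}(\textbf{Fast Exact Recovery})
Suppose $M\ge1$, $\Delta>0$ and
\begin{equation}\label{eq:fast}
\frac{x_{\min}}\sigma\ge\max\Big\{\Lambda,\ \frac{\sqrt{2\log(K/\lceil\Delta M\rceil)}}{\Delta}\Big\}+\frac{16t}\Delta .
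\end{equation}
Then, with probability at least $1-N^{-\kappa}$, CTP returns $\supp(\vx)$ after $M$ iterations.
\end{theorem}

The second algorithm removes $\Delta$ from the condition altogether.

\begin{theorem}\label{thm:sharp}(\textbf{Exact Recovery at the Sharp Level})
There is $c_2=c_2(\gamma,\kappa,\varepsilon)>0$ such that, if $\mu\le c_2/\log N$, each of the following holds with probability at least $1-N^{-\kappa}$.
\begin{enumerate}
\item[(a)] If $(2M-1)\mu<1$ and $\sigma$ is arbitrary, the output of ETP is contained in $\supp(\vx)$.
\item[(b)] If $M\ge1$, $2M\mu\le1-\varepsilon$ and $x_{\min}/\sigma\ge\Lambda+13t$, the output of ETP is $\supp(\vx)$.
\end{enumerate}
\end{theorem}

For small $\kappa$ we have $13t\le\varepsilon\Lambda$, so that $x_{\min}/\sigma\ge(1+\varepsilon)\Lambda$ suffices in (b). The last theorem shows that no incoherent matrix allows a smaller constant.

\begin{theorem}\label{thm:lower}(\textbf{Optimality})
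Fix $\varepsilon>0$. Let $N\to\infty$ along any sequence of matrices with $\mu\to0$, and let $1\le M\le K/2$. For any procedure with input $(\ma,\bb,M)$ there are signals with $M$ nonzero entries, all equal to $1$, and noise levels $\sigma\le(1+\varepsilon)/\Lambda$, for which the probability of returning $\supp(\vx)$ tends to $0$.
\end{theorem}

\textit{Remark.} The sparsity range is also optimal, as is well known \cite{CWX10}. The $2M$ vertices of a regular simplex have coherence $1/(2M-1)$ and sum to zero, so two $M$-sparse signals with disjoint supports give the same measurements.

\subsection{Overview of Earlier Results and Our Contributions}

The relevant guarantees fall into three groups.

\textbf{Greedy Pursuits.} Without noise, OMP succeeds when $\Delta>0$ \cite{Tro04}. With Gaussian noise, and given $M$ or $\sigma$, it succeeds when $x_{\min}/\sigma$ exceeds about $2\sqrt{2\log K}/\Delta$ \cite{BEE10,CW11}. The work closest to ours is that of Amiraz, Krauthgamer and Nadler \cite{AKN21}. They lower this to $\Lambda/\Delta$, the best bound we know for the whole range $\Delta>0$. They also construct matrices on which OMP needs the factor $1/\Delta$. A denominator of the same kind appears in the recent bounded-noise result \cite{MMRT26}. Stopping rules for OMP that use neither $M$ nor $\sigma$ are studied in \cite{KK18}. They choose a point on the OMP path, and so cannot undo an early false selection.

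\textbf{Sup-Norm Estimation.} The order $\sqrt{\log K}$ for $x_{\min}/\sigma$ is attained by thresholding the LASSO \cite{Lou08} or, for unknown $\sigma$, the Square-Root LASSO \cite{BCW11,MBGS20}. These results require a smaller constant in the bound on $M\mu$ and do not identify the critical ratio. See \cite{CLTZ26} for recent sup-norm guarantees, also up to constants.

\textbf{Sharp Thresholds.} The value $\Lambda$ is the threshold for orthogonal matrices \cite{BNST18}. Sharp results are also available for Gaussian matrices \cite{NT20} and for matrices whose restricted isometry constant tends to zero \cite{Nda20}. Coherence guarantees the latter only when $M\mu\to0$.

Our first contribution is that the threshold remains $\Lambda$ for every matrix and every support when $M\mu$ is any constant below $1/2$. Thus the factor $1/\Delta$ is a feature of OMP and not of the problem. The second is that adapting to $M$ and $\sigma$, and excluding false discoveries for all signals, costs nothing to first order. The third is the fast algorithm, whose bound improves on $\Lambda/\Delta$.

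Several ingredients are borrowed. Thresholds proportional to the residual norm come from \cite{BCW11,LN21}, our proxy step from Hard Thresholding Pursuit \cite{Fou11}, and the levels $\sqrt{2\log(K/d)}$ from SLOPE \cite{BBS15}. The set $\mathcal F$ is given by Maurey's sampling argument \cite{Pis81}, and enumerating such sets is a known route to quasi-polynomial algorithms \cite{Bar15}. Reporting a model only when it is stable is familiar from private model selection \cite{ST13}. The proof of Theorem~\ref{thm:lower} is a standard exchange argument.

\section{Ideas of the Proofs and Comparison of Guarantees}\label{section2}

We first describe the mechanisms informally, and then compare the bounds.

\subsection{An Outline of the Proofs}

Take $\sigma=1$. For any fit $\vy$, the proxy signal is
\[
\vy+\rr(\vy)=\vx+\frac{\ma^*\ee}{1+\mu}+\me(\vx-\vy).
\]
The first two terms are essentially what an orthogonal matrix would give. The third, the \textit{interference}, has entries at most $\|\vx-\vy\|_1/n$. It is negligible once most of the support has been found. Therefore OMP may be allowed a small fraction of mistakes, and this is why $K/M$ replaces $K$ in the second term of \eqref{eq:fast}. When the noise is too strong even for that, we guess the interference. It is an average of bounded vectors, so it has only $N^{O(\log N)}$ essentially different values.

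False discoveries are a more delicate matter. Undetected entries of $\vx$ can create interference of order $\sqrt{\log K}$, so a union bound over false indices would force a larger threshold. We avoid that union bound. For each $\Omega$, consider the noise vectors for which $\Omega$ is accepted. We show that these regions of the sphere are far from one another, and that each region belonging to a false $\Omega$ is small. By concentration of measure, the union of small, well-separated regions is small, however many there are.

\subsection{Comparison with TGP and OMP}

The table lists sufficient values of $x_{\min}/\sigma$ to first order, for real matrices, fixed $\Delta>0$ and small $\kappa$.
\begin{center}
\begin{tabular}{lccc}
\hline
&sparsity&must know&$x_{\min}/\sigma$\\
\hline
TGP \cite{LN21}&$M\mu\le1/4$&--&$\sqrt{N/M}/0.03$\\
OMP \cite{AKN21}&$\Delta>0$&$M$ or $\sigma$&$\Lambda/\Delta$\\
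CTP&$\Delta>0$&--&$\max\{\Lambda,\sqrt{2\log(K/M)}/\Delta\}$\\
ETP ($\mu\log N$ small)&$\Delta>0$&--&$\Lambda$ (optimal)\\
\hline
\end{tabular}
\end{center}

Under the sparsity condition in \eqref{eq:LN} we have $\Delta\ge1/2$, and \eqref{eq:fast} allows $\|\ee\|_2$ of order $\sqrt{N/\log N}\,x_{\min}$. So for large $N$, Theorem~\ref{thm:fast} covers every case of \eqref{eq:LN}.

CTP is itself optimal to first order whenever $\Delta\Lambda\ge\sqrt{2\log(K/M)}$. For $\mu=N^{-1/2+o(1)}$ and $\gamma\le25/18$, this includes the entire range $M\mu\le1/4$. For example, let $K=2N$ and $\mu=N^{-1/2+o(1)}$, as for the Gaussian and partial Fourier ensembles tested in \cite{LN21}, and use $\sqrt{2\log N}$ as the unit. At $M\mu=0.25$ the bounds for OMP, CTP and ETP are $3.41$, $1.71$ and $1.71$. At $M\mu=0.45$ they are $17.1$, $7.07$ and $1.71$.

\section{Proofs of Main Results}\label{section3}

After some preliminary estimates, we prove the theorems of Section~\ref{sec:main} in order and close with a discussion.

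\subsection{Preliminary Estimates}

Both algorithms are scale invariant, so we take $\sigma=1$ in the proofs of the first three theorems. The letters $c,C$ denote absolute constants. \textit{With high probability} means with probability at least $1-Ce^{-ct^2}$. If $c_1$ is large enough, this exceeds $1-N^{-\kappa}$ for large $N$. We use freely that $N$ is large, that $t$ and $L$ are both of order $\sqrt{\log N}$, and that $n\le1+\sqrt{2N}$. In particular,
\[
\beta:=2nL^2/D=O(N^{-1/2}\log N).
\]

By Gershgorin's theorem, $\|\ma_T\|^2\le2$ if $|T|\le n$, and $\|\ma_\Omega^\dag\|^2\le2$ if $\Omega$ is admissible. All entries of $\me$, including the diagonal ones, have modulus at most $1/n$. Given $\vy,\vy'$, we write $\rr,s$ and $\rr',s'$ for their residual quantities, and
\[
\vh=\vy'-\vy,\qquad B=\|\vh\|_1/n .
\]
Then
\begin{equation}\label{eq:basic}
\rr-\rr'=\vh+\me\vh,\qquad\|\me\vh\|_\infty\le B,\qquad|h_j|\le|\rho_j-\rho'_j|+B .
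\end{equation}
If $\vh$ is supported on a set $U$ of size $u<n$, summing over $U$ gives
\begin{equation}\label{eq:B}
(n-u)B\le\|(\rr-\rr')_U\|_1 .
\end{equation}
Moreover, $D|s^2-s'^2|=(1+\mu)|\re\la\rr+\rr',\vh\ra|\le2nB\|\rr+\rr'\|_\infty$. If $\|\rr\|_\infty\le Ls$ and $\|\rr'\|_\infty\le Ls'$, this and \eqref{eq:B} yield
\begin{equation}\label{eq:s}
|s-s'|\le\frac{\beta n}{n-u}(s+s').
\end{equation}

We use concentration of measure in the following form \cite[Theorems 5.1.4 and 5.2.2]{Ver18}: for $1$-Lipschitz $F$,
\begin{equation}\label{eq:conc}
\PP\big(|F(\ee)-\mathbb EF(\ee)|\ge a\big)\le2e^{-ca^2},
\end{equation}
and the same holds for a standard Gaussian vector in place of $\ee$.

\begin{lemma}\label{lem:top}
Let $\vw_1,\dots,\vw_p$ have norms at most $\alpha\le2$, and suppose every matrix formed by at most $n$ of them has norm at most $\sqrt2$. With high probability,
\[
\tp_d\big((\la\vw_j,\ee\ra)_{j\le p}\big)\le\alpha\sqrt{2\log(p/d)}+t/2\qquad\text{for all }1\le d\le\min\{p,n\}.
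\]
\end{lemma}
\begin{proof}
The projection of $\ee$ onto a real plane is longer than $a$ with probability $(1-a^2/D)_+^{(D-2)/2}\le3e^{-a^2/2}$. Hence $\PP(|\la\vw_j,\ee\ra|>\alpha a)\le3e^{-a^2/2}$, and integration gives $\mathbb E(|\la\vw_j,\ee\ra|-\alpha a)_+\le8e^{-a^2/2}$. Now
\[
\tp_d\le\alpha a+\frac1d\sum_j(|\la\vw_j,\ee\ra|-\alpha a)_+ ,
\]
so $\mathbb E\tp_d\le\alpha a+8$ for $a=\sqrt{2\log(p/d)}$. As a function of $\ee$, $\tp_d$ is $\sqrt{2/d}$-Lipschitz. By \eqref{eq:conc} the bound fails for a given $d$ with probability at most $2e^{-cdt^2}$, and we sum over $d$.
\end{proof}

Put $\xxi=\ma^*\ee/(1+\mu)$, so that $\rr(\vx)=\xxi$ and $s(\vx)=1$. When $S$ is admissible, the event
\[
\mathcal O=\big\{\|\xxi\|_\infty\le\ell_1+t,\ \text{ and }s^\Omega\ge1/2\text{ for all admissible }\Omega\big\}
\]
holds with high probability. The first part is Lemma~\ref{lem:top}. For the second, $s^\Omega\ge1-\|P_{\Omega\cup S}\ee\|_2/\sqrt D$ and $\mathbb E\|P_{\Omega\cup S}\ee\|_2\le\sqrt{2n}$. So it fails for a given $\Omega$ with probability at most $2e^{-cD}$, and there are at most $(K+1)^n=e^{o(D)}$ admissible sets.

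\begin{lemma}\label{lem:sep}
Suppose finitely many measurable subsets of the sphere are at mutual distance at least $t/9$, and each has probability at most $q$. Then their union has probability at most $q+4e^{-ct^2}$.
\end{lemma}
\begin{proof}
Distribute the sets one at a time between two groups, always adding to the lighter group. The two unions $R,R'$ have probabilities differing by at most $q$. If one is empty, we are done. Otherwise the $1$-Lipschitz function $\operatorname{dist}(\cdot,R)$ is $0$ on $R$ and at least $t/9$ on $R'$. On one of the two sets it differs from its mean by at least $t/18$, and \eqref{eq:conc} bounds the probability of that set.
\end{proof}

\subsection{No False Discoveries}

We begin with a deterministic fact.

\begin{lemma}\label{lem:unique}
For every $\bb$, at most one set satisfies $\mathsf T(3,4)$.
\end{lemma}
\begin{proof}
Suppose $\Omega\ne\Omega'$ both do, with sizes $k\ge k'$. Take $\vy=\vy^\Omega$ and $\vy'=\vy^{\Omega'}$. Let $k_0=|\Omega\cap\Omega'|$, $d=k-k_0\ge1$, $d'=k'-k_0$ and $u=|\Omega\cup\Omega'|<n$. Let $X$ be the average of $|y_j|$ over $\Omega\setminus\Omega'$, and $X'$ the average of $|y'_j|$ over $\Omega'\setminus\Omega$ (zero if $d'=0$).

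On $\Omega\cap\Omega'$ both $\rr$ and $\rr'$ vanish, so $|h_j|\le B$ there. Thus
\[
B\le\frac{dX+d'X'}{n-k_0}.
\]
Averaging \eqref{eq:basic} over $\Omega\setminus\Omega'$ and using \eqref{eq:T1} for $\Omega'$ gives the first inequality below. The second follows from \eqref{eq:T2} for $\Omega$:
\begin{equation}\label{eq:two}
X\le s'(\ell_d+3t)+B,\qquad s(\ell_d+4t)<\Big(1-\frac{2d}{n-k_0}\Big)X .
\end{equation}

If $d'=0$, these imply $s(\ell_d+4t)<s'(\ell_d+3t)$. Then $s<s'$ and $s't<(s'-s)L$. As $u<n/2$, \eqref{eq:s} gives $s't<4\beta Ls'$, which is impossible.

If $d'\ge1$, then \eqref{eq:two} also holds with the two sets exchanged. Adding the two versions,
\[
s(\ell_d+4t)+s'(\ell_{d'}+4t)<X+X'-2B\le s'(\ell_d+3t)+s(\ell_{d'}+3t),
\]
that is, $(s+s')t<(s'-s)(\ell_d-\ell_{d'})$. We claim that $|\ell_d-\ell_{d'}|\le4L(n-u)/n$. This is clear if $u\le3n/4$. Otherwise $d'=u-k>n/4$ and $d-d'=k-k'<n-k-k'\le n-u$, whence
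\[
|\ell_d-\ell_{d'}|\le\log(d/d')\le4(n-u)/n .
\]
The claim and \eqref{eq:s} give $(s+s')t<4\beta L(s+s')$, which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $R_\Omega$ be the set of $\ee\in\mathcal O$ for which $\Omega$ is certified when $\bb=\ma\vx+\ee$.

\textit{Step 1: each false set is unlikely.} Fix an admissible $\Omega\not\subset S$. Put $F=\Omega\setminus S$, $d=|F|$ and $U=\Omega\cup S$, so that $n-u>n/2-d>0$. Let $\ee\in R_\Omega$, and take $\vy=\vy^\Omega$, $\vy'=\vx$. Since $\rr$ vanishes on $\Omega$ and $\max\{M,d\}<n/2$, we have $\|\rr_U\|_1\le\frac n2\tp_d(\rr)$. By \eqref{eq:B} and \eqref{eq:T1},
\[
\Big(1-\frac{2d}n\Big)B\le s(\ell_d+2t)+\frac2n\|\xxi_U\|_1 .
\]
On $F$ we have $|y_j|\le|\xi_j|+B$, so $\low_d(\vy)\le B+\|\xxi_F\|_1/d$. The weight in \eqref{eq:T2} is at most $1-2d/n$. Therefore
\[
\frac{3t}2\le3st<\frac2n\|\xxi_U\|_1+\frac1d\|\xxi_F\|_1 .
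\]
The right side is a $3$-Lipschitz function of $\ee$ with mean at most $3\sqrt2$. By \eqref{eq:conc}, $\PP(R_\Omega)\le2e^{-ct^2}$.

\textit{Step 2: the regions are separated.} Let $\ee\in R_\Omega$ and $\ee'\in R_{\Omega'}$, with $a=\|\ee-\ee'\|_2<t/9$. Replace $\ee'$ by $\ee$ in the quantities attached to $\Omega'$. Each $\tp_d$ changes by at most $a$, each $\low_d$ by at most $\sqrt2a$, and each right side of \eqref{eq:T1} and \eqref{eq:T2} by at most $aL/\sqrt D\le a$. At $\ee$ we have $s^{\Omega'}t\ge t/2>3a$. So $\Omega'$ satisfies $\mathsf T(3,4)$ at $\ee$. So does $\Omega$, and Lemma~\ref{lem:unique} gives $\Omega=\Omega'$.

It remains to apply Lemma~\ref{lem:sep} to the regions $R_\Omega$ with $\Omega\not\subset S$, and to add the probability that $\mathcal O$ fails.
\end{proof}

\subsection{Fast Exact Recovery}

We compare the iterates with the fit on the true support. Put
\[
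\tilde\vx=\vy^S,\qquad\tilde\xxi=\rr^S=\frac{\ma^*(I-P_S)\ee}{1+\mu},\qquad m_d=\sqrt{2\log(M/d)},\qquad\delta=1-\frac{2M}n=\frac\Delta{1+\mu}.
\]
Then $(\tilde\vx-\vx)_S=\ma_S^\dag\ee$. The Neumann series for $(I+\me_{S\times S})^{-1}$ bounds the diagonal of $(\ma_S^*\ma_S)^{-1}$ by $1+2/n$, so the rows of $\ma_S^\dag$ have norm at most $1+1/n$. Also $m_d/n\le1$. By Lemma~\ref{lem:top}, and by \eqref{eq:conc} applied to $\|P_S\ee\|_2$, with high probability
\begin{equation}\label{eq:good}
\begin{gathered}
\tp_d(\tilde\xxi)\le\ell_d+t\quad(d\le n),\qquad\tp_d(\tilde\vx-\vx)\le m_d+t\quad(d\le M),\\
1-N^{-1/4}\le s^S\le1 .
\end{gathered}
\end{equation}

Assume \eqref{eq:good}, and consider $\Gamma=\Gamma^k$ with $k\le M$. Let $\nu=|\Gamma\setminus S|$ and $X=\max_{i\in S\setminus\Gamma}|\tilde x_i|$ (zero if $\Gamma=S$). Take $\vy=\vy^\Gamma$ and $\vy'=\tilde\vx$. By \eqref{eq:basic}, $|h_j|\le B$ on $\Gamma\cap S$ and $|h_j|\le B+L$ on $\Gamma\setminus S$. Since $|S\setminus\Gamma|=M-k+\nu$ and $n-k>M$,
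\begin{equation}\label{eq:greedyB}
B\le\frac{(M-k)X+\nu(X+L)}{n-k}\le\frac MnX+\frac\nu M(X+L).
\end{equation}
Suppose $k<M$ and the next selected index $j$ lies outside $S$. By \eqref{eq:basic}, $|\rho_j|\le|\tilde\xi_j|+B$, while some $i\in S\setminus\Gamma$ has $|\rho_i|\ge X-B$. Hence
\begin{equation}\label{eq:greedy}
|\tilde\xi_j|\ge X-2B\ge\delta X-\frac{2\nu}M(X+L).
\end{equation}
At the first false selection $\nu=0$. So from that moment on,
\begin{equation}\label{eq:X}
X\le L/\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We work on the event \eqref{eq:good}. Let $d_1=\lceil\Delta M\rceil\le M$ and $H=\max\{\ell_1+m_1,\ell_{d_1}/\delta\}$. Condition \eqref{eq:fast} implies $x_{\min}\ge H+8t/\delta$.

\textit{Step 1: $S$ is certified.} Inequality \eqref{eq:T1} with $p=2$ follows from \eqref{eq:good}. For \eqref{eq:T2}, let $1\le d\le M$ and $\theta=d/M$. Then
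\[
\frac{n-M+d}{n-M-d}\le1+\frac{2d}{n-2M}=1-\theta+\frac\theta\delta=:W\le\frac1\delta .
\]
Using $\ell_d\le\ell_{d_1}+m_d$ and $\theta m_d=\theta\sqrt{2\log(1/\theta)}\le1$, we get
\[
W\ell_d+m_d=(1-\theta)(\ell_d+m_d)+\theta\Big(\frac{\ell_d}\delta+m_d\Big)\le H+\frac2\delta .
\]
Thus $\low_d(\tilde\vx)\ge x_{\min}-m_d-t>W(\ell_d+5t)$, which suffices because $s^S\le1$.

\textit{Step 2: the greedy step makes few mistakes.} Let $d_0=\lceil\delta M/L\rceil$. Since $d_1\le\lceil2L\rceil d_0$, we have $\ell_{d_0}\le\ell_{d_1}+t$. Also $m_{d_0}\le\sqrt{2\log(L/\delta)}\le t/\delta$. By \eqref{eq:good}, each of the sets
\[
J_1=\{j:|\tilde\xi_j|>\ell_{d_0}+t\},\qquad J_2=\{i\in S:|\tilde x_i-x_i|>m_{d_0}+t\}
\]
has at most $d_0-1<\delta M/L$ elements. For $i\in S\setminus J_2$ we have $\delta|\tilde x_i|\ge\ell_{d_1}+6t\ge\ell_{d_0}+5t$.

Suppose $k<M$, $\Gamma^k\subset S\cup J_1$ and $S\setminus\Gamma^k\not\subset J_2$. If the next index $j$ is false, \eqref{eq:greedy} gives
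\[
|\tilde\xi_j|\ge\Big(1-\frac2L\Big)\delta X-2\ge\ell_{d_0}+5t-4,
\]
so $j\in J_1$. By induction, either $\Gamma^M\subset S\cup J_1$ or $S\setminus\Gamma^M\subset J_2$. In both cases $|\Gamma^M\setminus S|=|S\setminus\Gamma^M|<\delta M/L$.

\textit{Step 3: thresholding repairs them.} Take $k=M$. By Step 2, \eqref{eq:X} and the first inequality in \eqref{eq:greedyB}, we have $B\le2$. By \eqref{eq:basic}, $\vv^M=\tilde\vx+\tilde\xxi+\me\vh$. Hence
\[
\min_{i\in S}|v^M_i|\ge x_{\min}-m_1-t-2>\ell_1+t+2\ge\max_{j\notin S}|v^M_j|,
\]
and $\Omega^M=S$. By Step 1 and Lemma~\ref{lem:unique}, $S$ is the only certified set. So CTP stops at iteration $M$ and returns $S$.
\end{proof}

\subsection{Exact Recovery at the Sharp Level}

The first lemma says that $\mathcal F$ approximates every relevant interference. The second extracts what we need from \eqref{eq:V2}: the residual of a validated set is small on the large entries of any competing explanation of the data.

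\begin{lemma}\label{lem:net}
If $\|\vh\|_1\le4Ln/\varepsilon$, then $\|\me\vh-\vf\|_\infty\le t$ for some $\vf\in\mathcal F$.
\end{lemma}
\begin{proof}
Splitting $\vh$ into real and imaginary parts shows that $\me\vh$ is the mean of a random vector of the form $(8Ln/\varepsilon)\omega\me_j$ with $\omega\in\mathbb U\cup\{0\}$. Its entries are bounded by $8L/\varepsilon$. Average $r$ independent copies, and apply Hoeffding's inequality to the real and imaginary part of each entry. The sup-norm error exceeds $t$ with probability at most $4K\exp(-r(\varepsilon t/(16L))^2)\le1/2$.
\end{proof}

\begin{lemma}\label{lem:rival}
Let $\Omega$ be validated, with $\vy=\vy^\Omega$ and $s>0$. Let $\vy'$ have admissible support and satisfy $\|\rr'\|_\infty\le s(\ell_1+4t)$. Then
\[
\|\rr_Q\|_1\le\varepsilon stn/8,\qquad\text{where }Q=\{j\notin\Omega:|y'_j+\rho'_j|>s(\ell_1+9t)\}.
\]
\end{lemma}
\begin{proof}
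The set $U=\Omega\cup\supp(\vy')$ has size $u\le(1-\varepsilon/2)n$, so \eqref{eq:B} gives $B\le4sL/\varepsilon$. By Lemma~\ref{lem:net} applied to $\vh/s$, there is $\vf\in\mathcal F$ with $\|\me\vh-s\vf\|_\infty\le st$. By \eqref{eq:basic}, each entry of $\rr-s\vf$ is within $st$ of the corresponding entry of $\vh+\rr'$. Hence $Z_5(\vf)\subset U$ and $Q\subset Z_8(\vf)$, and \eqref{eq:V2} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Now let $R_\Omega$ be the set of $\ee\in\mathcal O$ for which $\Omega$ is validated. On $R_\Omega$, \eqref{eq:s} with $\vy'=\vx$ gives $|s^\Omega-1|\le N^{-1/4}$. Recall that $n\ge(\log N)/c_2$.

\textit{Step 1: each false set is unlikely.} Fix $\Omega$ with $2|\Omega|\mu\le1-\varepsilon$ and an index $j_0\in\Omega\setminus S$. Put $U=\Omega\cup S$. The function $\|\xxi_U\|_1$ is $\sqrt{2n}$-Lipschitz with mean at most $\sqrt2n$. So with high probability
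\begin{equation}\label{eq:fixed}
\|\xxi_U\|_1\le\varepsilon tn/8,\qquad|\xi_{j_0}|\le t .
\end{equation}
Suppose that $\ee\in R_\Omega$ satisfies \eqref{eq:fixed}. Apply Lemma~\ref{lem:rival} with $\vy'=\vx$. On $\Omega\cup Q$ we use $|h_j|\le B+|\rho_j|+|\xi_j|$. On the rest of $U$ we have $|h_j|=|x_j|\le s(\ell_1+9t)+|\xi_j|$. Summing over $U$ and dividing by $n$,
\[
B\le\Big(1-\frac\varepsilon2\Big)\max\{B,\,s(\ell_1+9t)\}+\frac{(s+1)\varepsilon t}8 .
\]
If $B>s(\ell_1+9t)$, this forces $B<t$, which is absurd. Therefore
\[
|y_{j_0}|\le B+|\xi_{j_0}|\le s(\ell_1+9t)+t,
\]
contradicting \eqref{eq:V1}. Thus \eqref{eq:fixed} fails on $R_\Omega$, and $\PP(R_\Omega)\le Ce^{-ct^2}$.

\textit{Step 2: the regions are separated.} Suppose $\ee\in R_\Omega$, $\ee'\in R_{\Omega'}$, $\Omega\ne\Omega'$ and $\|\ee-\ee'\|_2<t/9$. Let $\vy,\rr,s$ belong to $\Omega$ at $\ee$, and let $\vy',\hat\rr,\hat s$ belong to $\Omega'$ at $\ee'$. Put $U=\Omega\cup\Omega'$ and $\bm z=\ma^*(\ee-\ee')/(1+\mu)$. Then $\|\bm z\|_\infty\le t/9$ and $\|\bm z_U\|_1\le\sqrt{2n}\,t/9\le\varepsilon tn/8$.

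At $\ee$, the vector $\vy'$ has residual correlations $\rr'=\hat\rr+\bm z$. By \eqref{eq:V1} for $\Omega'$, Lemma~\ref{lem:rival} applies and $\Omega'\setminus\Omega\subset Q$. So $\|\rr_U\|_1\le\varepsilon stn/8$. By symmetry, $\|\hat\rr_U\|_1\le\varepsilon\hat stn/8$. Now \eqref{eq:B} gives $B\le(s+\hat s+1)t/4\le t$. Exchanging the two sets if necessary, take $j\in\Omega'\setminus\Omega$. Then
\[
|y'_j|\le|\rho_j|+|z_j|+B\le s(\ell_1+2t)+2t,
\]
contradicting \eqref{eq:V1} for $\Omega'$.

Part (a) now follows from Lemma~\ref{lem:sep}. Taking $\ee=\ee'$ also shows that on $\mathcal O$ at most one set is validated. For part (b), it remains to show that $S$ is validated and that ETP examines it. We work on the event \eqref{eq:good}, where $\min_{i\in S}|\tilde x_i|\ge\ell_1+12t$ and so \eqref{eq:V1} holds for $S$.

\textit{Step 3: $S$ satisfies \eqref{eq:V2}.} Write $\ee=\sqrt D\vg/\|\vg\|_2$, with $\vg$ standard Gaussian in $\FF^N\cong\mathbb R^D$. Let $\bm\zeta(\vg)=\ma^*(I-P_S)\vg/(1+\mu)$. With high probability $|\|\vg\|_2-\sqrt D|\le t$, and then \eqref{eq:good} gives $\|\tilde\xxi/s^S-\bm\zeta(\vg)\|_\infty\le1$.

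Fix $\vf\in\mathcal F$ and put $\eta=\varepsilon t/36$. For $T$ disjoint from $S$ with $|T|\le n$, and for $\bm\omega\in\mathbb U^T$, let $G_{T,\bm\omega}$ be the set of $\vg$ such that
\begin{enumerate}
\item[(i)] $|\zeta_j(\vg)-f_j|>\ell_1+5t+1$ for at most $n$ indices $j$;
\item[(ii)] $|\zeta_j(\vg)-f_j|>\ell_1+8t-1$ for all $j\in T$;
\item[(iii)] $\sum_{j\in T}\re(\bar\omega_j\zeta_j(\vg))\ge2\eta n$.
\end{enumerate}
If \eqref{eq:V2} fails at $\vf$, then $\vg$ lies in one of these sets. Indeed, take $T=Z_8(\vf)\setminus S$ and let $\omega_j\in\mathbb U$ be closest to the phase of $\zeta_j(\vg)$. The sum in (iii) is then at least $(\varepsilon tn/8-n)/\sqrt2\ge2\eta n$.

We bound the union by translating each set to a place where the Gaussian density is much larger. Let $\vw=(I-P_S)\ma_T\bm\omega$. Then $\|\vw\|_2^2\le2n$, and $\re\la\vw,\vg\ra\ge2\eta n$ on $G_{T,\bm\omega}$. For $\vg\in G_{T,\bm\omega}$, the density at $\vg-\eta\vw$ is therefore at least $e^{\eta^2n}$ times the density at $\vg$. Hence
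\begin{equation}\label{eq:shift}
\PP(G_{T,\bm\omega})\le e^{-\eta^2n}\,\PP(G_{T,\bm\omega}-\eta\vw).
\end{equation}
Write $\vw=\ma\vh$, with $\vh$ supported on $S\cup T$ and $\vh_T=\bm\omega$. The vector $\bm\zeta(\vw)=\vh+\me\vh$ vanishes on $S$, so $\|\vh\|_1\le|T|+M\|\vh\|_1/n$. Thus $\|\vh\|_1\le2n$ and $\|\bm\zeta(\vw)\|_\infty\le3$. The translation changes each $\zeta_j$ by at most $3\eta\le t/12$.

By (i) and (ii), if $\vg'\in G_{T,\bm\omega}-\eta\vw$, then the set $\{j:|\zeta_j(\vg')-f_j|>\ell_1+6t\}$ has at most $n$ elements and contains $T$. This set depends only on $\vg'$ and $\vf$. So a point $\vg'$ lies in at most $5^n$ of the translated sets. Summing \eqref{eq:shift} over $(T,\bm\omega)$, and then over $\vf$, bounds the probability of the union by
\[
|\mathcal F|\,5^ne^{-\eta^2n}.
\]
Here $\log|\mathcal F|=O(\log^2N)$ and $\eta^2$ is a fixed multiple of $\log N$, with constants depending only on $\gamma,\kappa,\varepsilon$. As $n\ge(\log N)/c_2$, the bound is at most $e^{-t^2}$ when $c_2$ is small enough.

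\textit{Step 4: ETP examines $S$.} Let $k\le M$ be the largest index with $\Gamma^k\subset S$, and take $\vy=\vy^{\Gamma^k}$, $\vy'=\tilde\vx$. Since $\delta\ge\varepsilon$, \eqref{eq:X} and \eqref{eq:greedyB} give $X\le L/\varepsilon$ and $B\le X/2$. (Both vanish if $k=M$.) The vector $\vh$ is supported on $S$ and has entries at most $X$. So
\[
0\le s^2-(s^S)^2=\|\ma\vh\|_2^2/D\le2MX^2/D,
\]
and $s=1+O(N^{-1/4})$. By Lemma~\ref{lem:net} and \eqref{eq:basic}, some $\vf\in\mathcal F$ satisfies
\[
\|\vv^k-s\vf-(\tilde\vx+\tilde\xxi)\|_\infty=\|\me\vh-s\vf\|_\infty\le st .
\]
The entries of $\tilde\vx+\tilde\xxi$ have modulus at least $\ell_1+12t$ on $S$ and at most $\ell_1+t$ elsewhere. For this $k$ and $\vf$, the thresholding step returns exactly $S$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be a uniformly random set of size $M$, and let $\vx=\bm1_S$. Take $\ee=\sigma_0\vg$, with $\vg$ standard Gaussian and $\sigma_0=(1+\varepsilon/2)/\Lambda$. The average success probability is maximized by the maximum likelihood rule, which minimizes $\|\bb-\ma\bm1_T\|_2$ over $|T|=M$. For fixed $S$, put
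\[
Y=\max_{j\notin S}\re\la\va_j,\vg\ra+\max_{i\in S}\re\la-\va_i,\vg\ra .
\]
The expected maximum of $p$ independent standard Gaussians is at least $\sqrt{2\log p}-C$, and $\|\va_i-\va_j\|_2^2\ge2(1-\mu)$ for $i\ne j$. By the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver18}, larger increments give a larger expected maximum, so $\mathbb EY\ge(1-o(1))\Lambda$. Since $Y$ is $2$-Lipschitz, $\sigma_0Y>1+\mu$ with probability tending to $1$, uniformly in $S$. On this event, exchanging the two maximizing indices changes the squared residual by
\[
\|\va_i-\va_j\|_2^2-2\sigma_0Y\le2(1+\mu)-2\sigma_0Y<0,
\]
so maximum likelihood fails. Hence the average success probability of every procedure tends to $0$.

Given $\|\vg\|_2$, the noise is uniform on a sphere, with $\sigma=\sigma_0\|\vg\|_2/\sqrt D$. This is at most $(1+\varepsilon)/\Lambda$ with probability tending to $1$. So the success probability tends to $0$ for some choice of $S$ and of such a $\sigma$.
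\end{proof}

\subsection{Discussion}

Theorems~\ref{thm:sharp} and~\ref{thm:lower} identify the critical noise level for every matrix with $\mu\log N\to0$, as long as $M\mu$ stays below a constant less than $1/2$. We have not shown that this level can always be reached in polynomial time. CTP reaches it when $\Delta\Lambda\ge\sqrt{2\log(K/M)}$, and for the remaining parameters we only have the quasi-polynomial algorithm. The sharp level is also left open when $\Delta\to0$ or when $\mu\log N$ is not small, although Theorems~\ref{thm:false} and~\ref{thm:fast} apply there.

The results concern large $N$. We have not optimized $c_1$ or tested the algorithms numerically. When the noise is too strong for exact recovery, both algorithms may return the empty set even though some entries are detectable. It would be useful to have a certificate for individual entries that keeps the sharp constant.

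\end{document}
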